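\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\q}{\bm{q}}
\newcommand{\w}{\bm{w}}
\newcommand{\A}{\bm{A}}
\newcommand{\E}{\bm{E}}
\newcommand{\Pm}{\bm{P}}
\newcommand{\Ssf}{\mathsf{S}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}
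\DeclareMathOperator{\sech}{sech}

\title{Optimal Deterministic Acceleration for Imaging\\ with Arbitrary Score-based Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Image reconstruction with a score-based prior calls the score at every step, so its cost is governed by the number $n$ of such calls. The RISP method of Renaud, Hermant, Wei and Sun reaches gradient norm $\bigO(n^{-4/7})$ when the score and its Jacobian are Lipschitz, and this rate is now known to be optimal for generic smooth objectives. We show that the score of a Gaussian-smoothed prior allows a faster rate with neither Lipschitz condition. For \emph{every} prior distribution, a restarted inertial method equipped with a four-point line probe attains $\bigO(n^{-3/5})$ on linear inverse problems and on Rician denoising. Apart from the initial objective gap, the bound depends on neither the prior nor the dimension. The method uses no function values and tolerates an inexact score that need not be continuous or a gradient field. The same theorem contains the $\bigO(n^{-4/7})$ guarantee of RISP as a special case. We also prove a matching $\Omega(n^{-3/5})$ lower bound for deterministic methods within the class of smoothed priors.
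\end{abstract}

\section{Introduction}

Recovering an image from incomplete and noisy data requires a model of what images look like. A common model is the \emph{score} of the image distribution after Gaussian smoothing, which can be learned by training a denoiser. \emph{Regularization by denoising (RED)}~\cite{red,reehorst} inserts this score into gradient descent and reduces the gradient norm of the objective at the rate $\bigO(n^{-1/2})$.

Renaud et al.~\cite{risp} accelerated RED with the restarted inertia of Li and Lin~\cite{lilin}. Their method, RISP, has rate $\bigO(n^{-4/7})$ if the score is a Lipschitz gradient field with a Lipschitz Jacobian. Recent lower bounds show that no first-order method has a better dimension-free rate under these hypotheses~\cite{zhou,zhang1}. If third derivatives are Lipschitz and function values are available, the rate improves to $\bigO((\log n/n)^{3/5})$~\cite{guilty,xiong}.

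However, these guarantees treat the score as a generic smooth map. For a prior with well separated modes, the Lipschitz constants they involve grow polynomially with the distance between the modes. For a prior with unbounded support they can be infinite. Moreover, a score network usually provides no function values and is not exactly a gradient. This leaves open whether acceleration is possible for all priors, and at what rate.

\textbf{Contributions.} We answer both questions for deterministic methods, using a scheme that we call \emph{Probed RISP (PRISP)}. Theorem~\ref{thm:main} covers any objective obtained from a smooth function by subtracting the logarithm of a Laplace transform. This class strictly contains the one in~\cite{risp}, on which we recover the same bound up to a numerical factor. It also accommodates every Gaussian-smoothed prior. For such priors and the data-fidelity terms considered in~\cite{risp}, we obtain the rate $\bigO(n^{-3/5})$, with no logarithm and no smoothness constant of the prior (Corollary~\ref{cor:main}). A score error $\delta$ adds only $\bigO(\delta\sqrt{\log n})$. For linear problems, a proximal variant removes the weak convexity condition of~\cite[Theorem 2]{risp} and the dependence on the norm of the forward operator (Theorem~\ref{thm:prox}). Finally, Theorem~\ref{thm:lower} shows that the exponent $3/5$ is optimal.

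\section{Background}

\textbf{Inverse problems.} Given measurements $\bm y$ of an image in $\R^d$, maximum a posteriori (MAP) estimation minimizes
\[
F(\x)=f(\x)+g(\x),
\]
where $f$ is the negative log-likelihood and $g$ is the regularizer. The experiments of~\cite{risp} use two likelihoods:
\begin{equation}\label{eq:fid}
f(\x)=\frac{\lambda}{2}\norm{\A\x-\bm y}^2
\qquad\text{and}\qquad
f(\x)=\frac{\norm{\x}^2}{2\sigma_y^2}-\sum_{i=1}^d\log I_0\Big(\frac{x_iy_i}{\sigma_y^2}\Big).
\end{equation}
The first describes linear measurements with Gaussian noise, as in deblurring, inpainting, super-resolution, MRI and linearized scattering. The second describes Rician noise, with $I_0$ the modified Bessel function.

\textbf{Score-based priors.} Let $p$ be a probability measure on $\R^d$, and let $p_\sigma$ be the density of $p*\mathcal N(0,\sigma^2\bm I)$. We call $g=-\log p_\sigma$ a \emph{smoothed prior}. Its score is $-\nabla g(\x)=(\mathsf D_\sigma(\x)-\x)/\sigma^2$, where $\mathsf D_\sigma$ is the posterior mean denoiser~\cite{efron}. An algorithm has access to an approximation $\Ssf$ of $-\nabla g$, and we count evaluations of
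\[
\G(\x):=\nabla f(\x)-\Ssf(\x).
\]
The RED gradient method (RED-GM) is the iteration $\x^+=\x-\eta\,\G(\x)$.

\textbf{Guarantees for posterior mean denoisers.} MAP estimation with a smoothed prior is studied in~\cite{laumont}. Nonasymptotic rates for plug-and-play proximal gradient descent are given in~\cite{pritchard}, and rates for log-concave priors in~\cite{pesme}. The one-sided bound $\nabla^2g\preceq\sigma^{-2}\bm I$ is well known in this literature. Our analysis adds a one-sided bound of fourth order.

\textbf{Acceleration without convexity.} The closest method is that of Carmon et al.~\cite{guilty}. It runs an accelerated scheme as if the objective were convex, and moves along a line whenever a convexity inequality is found to fail. We follow this principle. Their analysis needs global Lipschitz constants and their tests need function values, and we have neither. Appendix~\ref{app:related} lists the other ideas on which we build.

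\section{Restarted Inertia with Line Probes}

PRISP runs in epochs and is stated in Algorithms~\ref{alg:main} and~\ref{alg:probe}. To \emph{restart from} a point means to abandon the current epoch and return to line~1 of Algorithm~\ref{alg:main} with that point as $\x$.

The first ingredient is an inertia that fades out. The index $t$ counts down from $K$, and the inertial weight $\beta_t=(t-3)/(t+1)$ vanishes at the last step. Schedules of this kind come from methods that minimize the gradient norm of a convex function~\cite{ogmg,fistag}. Ours replaces the final averaging step of RISP, whose analysis needs a Lipschitz Hessian. The restart test on line~6 is a weighted form of the one in~\cite{lilin,risp}.

\begin{algorithm}[ht]
\caption{PRISP-GM}\label{alg:main}
\begin{algorithmic}[1]
\Require $\x=\x^{\rm init}$, $L,r,\eps>0$, $\delta\ge0$. Set $\eta=\frac1{16L}$, $K=\lfloor4\sqrt{Lr/\eps}\rfloor$, $B=\frac rK$, $\zeta=39\eps+11\delta\sqrt{\log K}$.
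\State $\x_{K+1}=\x_K=\x$
\For{$t=K,K-1,\dots,3$}
\State $\z_t=\x_t+\beta_t(\x_t-\x_{t+1})$
\State \textsc{Probe}$(\x_t,\z_t)$
\State $\x_{t-1}=\z_t-\eta\,\G(\z_t)$
\State \textbf{if} $\sum_{s=t}^K\norm{\x_s-\x_{s-1}}^2/s>B^2$ \textbf{then} restart from $\x_{t-1}$
\EndFor
\State \textbf{for} $t=3,\dots,K$ \textbf{do} \textsc{Probe}$(\x_2,\z_t)$
\State \textbf{if} $\norm{\G(\z_3)}\le\zeta$ \textbf{then return} $\hat\z=\z_3$ \textbf{else} restart from $\x_2$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Probe}$(\x,\z)$}\label{alg:probe}
\begin{algorithmic}[1]
\State \textbf{if} $\z=\x$ \textbf{then} pass and exit
\State $\bu=(\z-\x)/\norm{\z-\x}$, and $a_h=\ip{\G(\x+h\bu),\bu}$ for $h\in\{-r,0,r,3r\}$
\State $b_h=\sign(h)\,a_0+\frac34|h|\max\{(a_h-a_0)/h,\,-2L\}$ for $h\in\{-r,r,3r\}$
\State \textbf{if} $b_h<-3\eps$ for some $h$ \textbf{then} restart from $\x+\frac32h\bu$ \textbf{else} pass
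\end{algorithmic}
\end{algorithm}

The second ingredient is the probe. From four slopes along a line, it either finds a point with a smaller objective or certifies that $F$ is almost convex on a segment. Four slopes could not do this for an arbitrary function whose curvature is unbounded below. They suffice here because $p_\sigma(\x)e^{\norm{\x}^2/(2\sigma^2)}$ is a positive mixture of exponentials along every line. Its second derivative is therefore convex, and cannot have a narrow peak between the sampled points.

For the linear likelihood in~\eqref{eq:fid} there is a proximal variant. Given $L>0$, put
\begin{equation}\label{eq:T}
\Pm=\bm I+\frac{\lambda}{L}\A^\top\A,\qquad
\T(\x)=\prox_{f/L}\Big(\x+\frac1L\Ssf(\x)\Big)=\x-\frac1L\Pm^{-1}\G(\x),
\end{equation}
and write $\norm{\x}_{\Pm}^2=\ip{\x,\Pm\x}$. \emph{PRISP-Prox} is obtained by three changes. Line~5 becomes $\x_{t-1}=\frac{15}{16}\z_t+\frac1{16}\T(\z_t)$. Lengths on line~6 and in the probe are measured in $\norm{\cdot}_{\Pm}$. Line~9 uses $\norm{\cdot}_{\Pm^{-1}}$.

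\section{Theoretical Analysis}

We begin with upper bounds for the two variants, and then show that the rate for smoothed priors cannot be improved.

\subsection{Convergence Rates of PRISP-GM \& PRISP-Prox}

A function $\psi:\R^d\to\R$ is \emph{log-Laplace} if $\psi(\x)=\log\int e^{\ip{\x,\bm a}}\nu(d\bm a)$ for a nonzero positive measure $\nu$, with the integral finite for every $\x$. Such a function is smooth and convex. The class contains affine functions (point masses) and convex quadratics (Gaussian measures). It is closed under sums (convolution of measures) and under composition with affine maps.

\begin{assumption}\label{ass:F}
$F=\Phi-\psi$, where $\psi$ is log-Laplace and $\Phi$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, with $L>0$ and $\rho\ge0$. Moreover $F(\x^{\rm init})-\inf F\le\Delta$ for some $0<\Delta<\infty$. We set $\chi=0$ if $\psi=0$, and $\chi=1$ otherwise.
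\end{assumption}

No derivative of $\psi$ is assumed to be bounded.

\begin{assumption}\label{ass:S}
$\norm{\Ssf(\x)+\nabla g(\x)}\le\delta$ at every queried point $\x$.
\end{assumption}

Assumptions 1--3 of~\cite{risp} give the case $\psi=0$, $\delta=0$. The purpose of the term $\psi$ is explained by the next statement, proved in Appendix~\ref{app:prelim}.

\begin{proposition}\label{prop:priors}
Let $g=-\log p_\sigma$ for an arbitrary probability measure $p$. If $f$ is bounded below, with $L_f$-Lipschitz gradient and $\rho_f$-Lipschitz Hessian, then Assumption~\ref{ass:F} holds with $L=L_f+\sigma^{-2}$ and $\rho=\rho_f$. For the two likelihoods in~\eqref{eq:fid}, it holds with $\rho=0$, and with $L=\lambda\norm{\A}^2+\sigma^{-2}$ and $L=\sigma_y^{-2}+\sigma^{-2}$ respectively.
\end{proposition}

For reference, the usual descent argument gives the following rate for RED.

\begin{proposition}\label{prop:red}
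Under Assumptions~\ref{ass:F}--\ref{ass:S}, run $n$ steps of RED-GM with $\eta=1/L$. The queried point with the smallest $\norm{\G}$ satisfies $\norm{\nabla F}\le\sqrt{2L\Delta/n}+3\delta$.
\end{proposition}

We now state the main result, with the convention that division by zero gives $+\infty$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:F}--\ref{ass:S} hold. Given a budget $n$, set
\begin{align*}
\eps&=\max\Big\{24\,L^{2/7}\rho^{1/7}\Big(\frac\Delta n\Big)^{4/7},\ \ 32\,\chi\sqrt L\Big(\frac\Delta n\Big)^{3/5},\ \ \frac{91\sqrt{L\Delta}}{n},\ \ \delta\Big\},\\
r&=\min\Big\{\frac14\Big(\frac\eps\rho\Big)^{1/2},\ \ \frac1{6\chi}\Big(\frac\eps{L^2}\Big)^{1/3},\ \ \frac{\eps n^2}{4096L}\Big\},
\end{align*}
and suppose that $\eps\le Lr/16$. Then PRISP-GM stops after at most $n$ evaluations of $\G$, and
\[
\norm{\nabla F(\hat\z)}\le40\eps+11\delta\sqrt{\log n}.
\]
\end{theorem}

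The proof is in Appendix~\ref{app:gm}. The condition $\eps\le Lr/16$ says that $K\ge16$. When it fails, RED-GM already reaches gradient norm $4\eps$ (Remark~\ref{rem:side}).

For $\psi=0$ and $\delta=0$, we recover the bound $\bigO(\Delta^{4/7}L^{2/7}\rho^{1/7}n^{-4/7}+L^2\rho^{-1}n^{-4})$ of~\cite[Theorem 1]{risp}, with a larger numerical constant. Indeed, $\sqrt{L\Delta}/n$ is the geometric mean of these two terms with weights $7/8$ and $1/8$. The $n^{-4/7}$ term is unavoidable in this generality~\cite{zhou}. For a smoothed prior, however, only the likelihood contributes to $\rho$, and Proposition~\ref{prop:priors} gives the following.

\begin{corollary}\label{cor:main}
Let $g=-\log p_\sigma$ for any probability measure $p$ on $\R^d$. Let $f$ be either likelihood in~\eqref{eq:fid}, with $L$ as in Proposition~\ref{prop:priors}. Under the conditions of Theorem~\ref{thm:main},
\[
\norm{\nabla F(\hat\z)}\le C\Big(\sqrt L\Big(\frac\Delta n\Big)^{3/5}+\frac{\sqrt{L\Delta}}n+\delta\sqrt{\log n}\Big)
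\]
for an absolute constant $C$. With the exact score, the rate is $\bigO(n^{-3/5})$.
\end{corollary}

To compare constants, let $p$ be uniform on $\{\bm a,-\bm a\}$ with $R=\norm{\bm a}\gg\sigma$. Then $g(\x)=\norm{\x}^2/(2\sigma^2)-\log\cosh(\ip{\bm a,\x}/\sigma^2)$ up to a constant, so its $j$th derivative has Lipschitz constant of order $(R/\sigma^2)^{j+1}$. Table~\ref{tab} shows the resulting guarantees. The earlier accelerated bounds lose a factor $R/\sigma$, which is of order $\sqrt d/\sigma$ when the two images differ by order one in most pixels.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcl}
\toprule
Method & Condition on the smoothed prior & Values of $g$ & Bound on $\norm{\nabla F}$\\
\midrule
RED-GM & none & no & $\sigma^{-1}(\Delta/n)^{1/2}$\\
RISP~\cite{risp} & $\nabla g$ and $\nabla^2g$ Lipschitz & no & $R\sigma^{-2}(\Delta/n)^{4/7}$\\
Carmon et al.~\cite{guilty} & $\nabla g$ and $\nabla^3g$ Lipschitz & yes & $R\sigma^{-2}(\Delta\log n/n)^{3/5}$\\
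PRISP & none & no & $\sigma^{-1}(\Delta/n)^{3/5}$\\
\bottomrule
\end{tabular}
\caption{Leading terms of the guarantees for the two-point prior, with the exact score and $\lambda\norm{\A}^2\le\sigma^{-2}$.}\label{tab}
\end{table}

The earlier bounds may also fail to apply at all. If $p$ gives mass $2^{-k}$ to $4^k\in\R$ for $k\ge1$, then for each $k$ some $x$ puts half of the posterior mass on each side of the gap $(4^k,4^{k+1})$. The posterior variance is thus unbounded, and the score is not Lipschitz.

The next theorem treats the proximal variant.

\begin{theorem}\label{thm:prox}
Let $f(\x)=\frac\lambda2\norm{\A\x-\bm y}^2$ and $g=\Phi_g-\psi$, where $\psi$ is log-Laplace and $\Phi_g$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Let $F(\x^{\rm init})-\inf F\le\Delta$ and let Assumption~\ref{ass:S} hold. Choose $\eps,r$ as in Theorem~\ref{thm:main}, with $\eps\le Lr/16$. Then PRISP-Prox stops after at most $n$ evaluations, and
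\[
\max\big\{\norm{\nabla F(\hat\z)}_{\Pm^{-1}},\ L\norm{\hat\z-\T(\hat\z)}\big\}\le40\eps+11\delta\sqrt{\log n}.
\]
If $\psi=0$, then also $\norm{\nabla F(\T(\hat\z))}\le80\eps+22\delta\sqrt{\log n}$.
\end{theorem}

The proof is in Appendix~\ref{app:prox}. Here $L$ and $\rho$ do not involve $\lambda$ or $\A$, and a smoothed prior has $L=\sigma^{-2}$ and $\rho=0$. By comparison, \cite[Theorem 2]{risp} allows a general convex $f$, but requires $g$ to be weakly convex with modulus $\bigO(n^{-1/7})$. A fixed nonconvex regularizer violates that requirement for all large $n$.

\subsection{Optimality of the Rate}

Lower bounds of order $n^{-3/5}$ are known for generic functions with Lipschitz higher derivatives~\cite{zhou,zhang2}. Smoothed priors form a rigid class of analytic functions, so they call for a separate argument.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\sigma,\Delta>0$, let $n$ be sufficiently large in terms of $\Delta$, and let $d\ge6n$. For every deterministic method that evaluates $(g,\nabla g)$ at $n$ points and outputs $\hat\z$, there is a probability measure $p$ on $\R^d$ such that $g=-\log p_\sigma$ satisfies
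\[
g(0)-\inf g\le\Delta\qquad\text{and}\qquad\norm{\nabla g(\hat\z)}\ge\frac c\sigma\Big(\frac\Delta n\Big)^{3/5}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The bound matches Corollary~\ref{cor:main} with $\A=0$ in all of $n$, $\Delta$ and $\sigma$. An error term of order $\delta$ is necessary as well. The point masses at $\pm\bm a$ with $\norm{\bm a}=\sigma^2\delta$ both admit $\Ssf(\x)=-\x/\sigma^2$, while their scores differ by $2\delta$ everywhere.

\section{Conclusion}

Gaussian smoothing alone provides the regularity needed for acceleration. With the exact score of any smoothed prior, restarted inertia with line probes attains $\bigO(n^{-3/5})$ for linear and Rician likelihoods, and this exponent is optimal among deterministic methods. The results are theoretical, and we report no experiments. PRISP spends about eight evaluations per inertial step and stores the iterates of one epoch. We do not know whether unmodified RISP has the same guarantee, or whether randomization or access to several noise levels can beat Theorem~\ref{thm:lower}.

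\begin{thebibliography}{99}\small
\bibitem{risp} M. Renaud, J. Hermant, D. Wei, Y. Sun. Provably accelerated imaging with restarted inertia and score-based image priors. arXiv:2510.07470, 2025.
\bibitem{red} Y. Romano, M. Elad, P. Milanfar. The little engine that could: Regularization by denoising (RED). \emph{SIAM J. Imaging Sci.}, 2017.
\bibitem{reehorst} E. Reehorst, P. Schniter. Regularization by denoising: Clarifications and new interpretations. \emph{IEEE Trans. Comput. Imaging}, 2019.
\bibitem{lilin} H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. \emph{J. Mach. Learn. Res.}, 2023.
\bibitem{zhou} D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\bibitem{zhang1} H. Zhang et al. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
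\bibitem{zhang2} H. Zhang et al. Matching randomized first-order bounds for higher-order smooth nonconvex optimization. arXiv:2610.17074, 2026.
\bibitem{guilty} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. \emph{ICML}, 2017.
\bibitem{xiong} S. Xiong, S. Jerad, C. Cartis. A parameter-free first-order algorithm for non-convex optimization with $\tilde O(\epsilon^{-5/3})$ global rate. arXiv:2605.02127, 2026.
\bibitem{efron} B. Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.}, 2011.
\bibitem{laumont} R. Laumont, V. De Bortoli, A. Almansa, J. Delon, A. Durmus, M. Pereyra. On maximum-a-posteriori estimation with Plug \& Play priors and stochastic gradient descent. arXiv:2201.06133, 2022.
\bibitem{pritchard} H. Pritchard, R. Parhi. Nonasymptotic convergence rates for plug-and-play methods with MMSE denoisers. arXiv:2510.27211, 2025.
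\bibitem{pesme} S. Pesme, G. Meanti, M. Arbel, J. Mairal. MAP estimation with denoisers: Convergence rates and guarantees. arXiv:2507.15397, 2025.
\bibitem{ogmg} D. Kim, J. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. \emph{J. Optim. Theory Appl.}, 2021.
\bibitem{fistag} J. Lee, C. Park, E. Ryu. A geometric structure of acceleration and its role in making gradients small fast. \emph{NeurIPS}, 2021.
\bibitem{suh} J. Suh, G. Roh, E. Ryu. Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems. \emph{ICML}, 2022.
\bibitem{lan} G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
\bibitem{jin} C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. \emph{COLT}, 2018.
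\bibitem{hermant} J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre, I. Waldspurger. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.
\bibitem{ushiyama} K. Ushiyama, S. Sato. A restart-free accelerated algorithm for nonconvex minimization: Continuous- and discrete-time analysis. arXiv:2606.30050, 2026.
\bibitem{mokhtari} A. Mokhtari, F. Patitucci. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.
\bibitem{lower} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I and II. \emph{Math. Program.}, 2020 and 2021.
\bibitem{pales} M. Bessenyei, Zs. P\'ales. Higher-order generalizations of Hadamard's inequality. \emph{Publ. Math. Debrecen}, 2002.
\end{thebibliography}

\newpage
\appendix
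{\noindent\LARGE\textbf{Appendix: Proofs}}

\section{Extended Related Works}\label{app:related}

\textbf{Inertia in nonconvex optimization.} Testing curvature along the momentum, and the energy argument of Lemma~\ref{lem:energy}, follow Jin et al.~\cite{jin}. The rate $n^{-4/7}$ has recently been obtained without restarts~\cite{hermant,ushiyama}, still under a Lipschitz gradient and Hessian. Quasi-Newton methods reach better exponents at the price of factors that grow with the dimension~\cite{mokhtari}.

\textbf{Making the gradient small.} Lemma~\ref{lem:grad} compares each iterate with its predecessor and with the last iterate, as in~\cite{ogmg,fistag}. Its variable $\q_t$ is a discrete form of the dilated coordinate in~\cite{suh}. We use stronger damping than the classical schedule, which leaves room to absorb score errors. Another approach to gradient minimization, including for weakly convex functions with Lipschitz gradient, is developed in~\cite{lan}.

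\textbf{Lower bounds.} The chain structure, the shape of the scalar potential and the adversarial rotation in Appendix~\ref{app:lower} come from~\cite{lower}. Separating the nonconvex terms by long quadratic blocks is the idea of Zhou~\cite{zhou}. Our addition is a version of this construction that is exactly a smoothed prior.

\section{Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:priors}]
Expanding the square in the Gaussian kernel gives
\[
g(\x)=\frac{\norm{\x}^2}{2\sigma^2}-\log\int e^{\ip{\x,\bm a}/\sigma^2}\,(2\pi\sigma^2)^{-d/2}e^{-\norm{\bm a}^2/(2\sigma^2)}\,p(d\bm a).
\]
The integrand is bounded in $\bm a$, so the logarithm is a log-Laplace function. Take $\Phi=f+\norm{\cdot}^2/(2\sigma^2)$. Since $p_\sigma\le(2\pi\sigma^2)^{-d/2}$, the function $F$ is bounded below. For the linear likelihood, $\Phi$ is quadratic. For the Rician likelihood, the formula $I_0(s)=\frac1\pi\int_0^\pi e^{s\cos\vartheta}d\vartheta$ shows that the sum in~\eqref{eq:fid} is log-Laplace. We move it into $\psi$, which leaves a quadratic $\Phi$. The same formula gives $I_0(s)\le e^{|s|}$, so $f$ is bounded below.
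\end{proof}

Because $\psi$ is convex, Assumption~\ref{ass:F} implies $\nabla^2F\preceq L\bm I$, and hence
\begin{equation}\label{eq:upper}
F(\x)\le F(\z)+\ip{\nabla F(\z),\x-\z}+\frac L2\norm{\x-\z}^2\qquad\text{for all }\x,\z.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
By~\eqref{eq:upper}, $F(\x^+)\le F(\x)-\frac1{2L}\norm{\nabla F(\x)}^2+\frac1{2L}\norm{\G(\x)-\nabla F(\x)}^2$. Summing shows that some queried point has $\norm{\nabla F}^2\le2L\Delta/n+\delta^2$. Selecting the point by $\norm{\G}$ costs at most $2\delta$ more.
\end{proof}

For a $C^2$ function $\varphi$ of one variable, define
\[
\kappa_\varphi(a,b)=\frac{\varphi'(b)-\varphi'(a)}{b-a},\qquad
D_\varphi(h)=\varphi(\tfrac32h)-\varphi(0)-\tfrac32h\,\varphi'(0).
\]
Thus $\kappa_\varphi(a,b)$ is the mean of $\varphi''$ between $a$ and $b$. Part (i) below is the classical one-sided Gauss--Radau inequality, see for instance~\cite{pales}.

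\begin{lemma}\label{lem:radau}
Let $M:\R\to\R$ have a convex second derivative, and let $r>0$.
\begin{enumerate}
\item[(i)] $D_M(h)\ge\frac98h^2\kappa_M(0,h)$ for all $h\ne0$.
\item[(ii)] $M''(s)\le\max\{\kappa_M(-r,r),\kappa_M(-r,3r)\}$ for all $s\in[0,r]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Replacing $M(s)$ by $M(hs)$, we may take $h=1$. The difference of the two sides is $\int_0^{3/2}k(s)M''(s)\,ds$, where $k(s)=\frac38-s$ on $[0,1)$ and $k(s)=\frac32-s$ on $[1,\frac32]$. The difference vanishes for $M(s)=s^2$ and $M(s)=s^3$, so $k$ is orthogonal to affine functions. Let $\ell$ be the affine function that agrees with $M''$ at $\frac38$ and $1$. Both $k$ and $M''-\ell$ are nonpositive between these points and nonnegative outside. Hence $\int kM''=\int k\,(M''-\ell)\ge0$.

(ii) Convexity gives $M''(s)\le\max\{M''(0),M''(r)\}$. The points $0$ and $r$ are the midpoints of $[-r,r]$ and $[-r,3r]$, so Jensen's inequality concludes.
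\end{proof}

\section{Convergence Analysis of PRISP-GM}\label{app:gm}

\subsection{Proof sketch}

We first prove a version of Theorem~\ref{thm:main} in which the accuracy is prescribed.

\begin{theorem}\label{thm:eps}
Let Assumptions~\ref{ass:F}--\ref{ass:S} hold, and let $\eps,r>0$ satisfy
\begin{equation}\label{eq:cond}
7\rho r^2+103\chi L^2r^3\le\eps\le\frac{Lr}{16},\qquad\delta\le\eps.
\end{equation}
Then PRISP-GM stops after at most $8K(1+2\Delta/(\eps r))$ evaluations, and $\norm{\nabla F(\hat\z)}\le\zeta+\delta$.
\end{theorem}

Section~\ref{sec:probe} shows that a probe either lowers $F$ by $\frac32\eps r$ or certifies an approximate convexity inequality. Section~\ref{sec:energy} uses the certificates from line~4 to control $F$ within an epoch. Section~\ref{sec:grad} adds those from line~8 to show that an epoch with little decrease ends at a small gradient. Consequently every restart lowers $F$ by at least $\eps r/2$.

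\subsection{Notations}

Condition~\eqref{eq:cond} is in force until Theorem~\ref{thm:eps} is proved. Since $K=\lfloor\sqrt{r/(\eta\eps)}\rfloor\ge16$ and $(17/16)^2\le8/7$,
\begin{equation}\label{eq:K}
\eta\eps\le\frac r{K^2}\le\frac87\eta\eps.
\end{equation}
Set $\mu=7\eps/r$. Within an epoch, write
\[
\bv_t=\x_t-\x_{t-1},\qquad \G_t=\G(\z_t),\qquad \mathcal E_s=\sum_{t=s+1}^K\frac{\norm{\bv_t}^2}t .
\]
Then $\bv_{K+1}=0$, and line~6 tests whether $\mathcal E_{t-1}>B^2$. The updates read
\begin{equation}\label{eq:rec}
\z_t=\x_t-\beta_t\bv_{t+1},\qquad\eta\G_t=\bv_t-\beta_t\bv_{t+1}.
\end{equation}

\subsection{Guarantees of the probe}\label{sec:probe}

The next lemma is the only place where we use more about $\psi$ than its convexity.

\begin{lemma}\label{lem:line}
Let $\varphi(s)=F(\x+s\bu)$ with $\norm{\bu}=1$.
\begin{enumerate}
\item[(i)] For $0<|h|\le3r$, we have $D_\varphi(h)\le\frac98h^2\max\{\kappa_\varphi(0,h),-2L\}+\frac32|h|\eps$.
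\item[(ii)] If $\kappa_\varphi(-r,r)\ge-\alpha$ and $\kappa_\varphi(-r,3r)\ge-\alpha$ with $\alpha\le L$, then $\varphi''\ge-\alpha-\eps/r$ on $[0,r]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We keep the names $\Phi$ and $\psi$ for their restrictions to the line. For $s\in\R$, let
\[
M_s(t)=\exp\big(\psi(t)-\psi(s)-\psi'(s)(t-s)\big).
\]
This is a positive mixture of exponentials in $t$, so $M_s''$ is convex. Moreover,
\[
M_s\ge1,\qquad M_s(s)=1,\qquad M_s'(t)=M_s(t)\big(\psi'(t)-\psi'(s)\big),\qquad M_s''(s)=\psi''(s).
\]

(i) Taylor's formula gives $D_\Phi(h)\le\frac98h^2\Phi''(0)+\frac9{16}\rho|h|^3$, and $\Phi''(0)\le\kappa_\Phi(0,h)+\rho|h|/2$. Hence
\begin{equation}\label{eq:DPhi}
D_\Phi(h)\le\tfrac98h^2\kappa_\Phi(0,h)+\tfrac98\rho|h|^3.
\end{equation}
Let $k=\min\{\kappa_\psi(0,h),\,\kappa_\Phi(0,h)+2L\}$, which lies in $[0,3\chi L]$. By Lemma~\ref{lem:radau}(i),
\[
e^{D_\psi(h)}=1+D_{M_0}(h)\ge1+\tfrac98h^2M_0(h)\,\kappa_\psi(0,h)\ge1+\tfrac98h^2k.
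\]
As $\log(1+y)\ge y-y^2/2$ for $y\ge0$, it follows that
\[
D_\psi(h)\ge\tfrac98h^2k-\tfrac{729}{128}\chi L^2h^4 .
\]
Subtract this from~\eqref{eq:DPhi}, and note that $\kappa_\Phi(0,h)-k=\max\{\kappa_\varphi(0,h),-2L\}$. For $|h|\le3r$, the two remainders sum to at most
\[
\tfrac32|h|\Big(\tfrac{27}4\rho r^2+\tfrac{6561}{64}\chi L^2r^3\Big)\le\tfrac32|h|\eps.
\]

(ii) Fix $s\in[0,r]$. We claim that for some $b\in\{r,3r\}$,
\begin{equation}\label{eq:psi2}
\psi''(s)\le\kappa_\psi(-r,b)+96\chi L^2r^2.
\end{equation}
This is trivial if $\chi=0$. If $\chi=1$, then~\eqref{eq:cond} gives $24Lr^2\le1$. For both values of $b$ we have $\kappa_\psi(-r,b)=\kappa_\Phi(-r,b)-\kappa_\varphi(-r,b)\le2L$. For $t\in[-r,3r]$, convexity of $\psi$ then yields
\[
\log M_s(t)\le(t-s)\big(\psi'(t)-\psi'(s)\big)\le3r\big(\psi'(3r)-\psi'(-r)\big)\le24Lr^2 .
\]
So $M_s\le1+48Lr^2$ on that interval. Since $\psi'(-r)\le\psi'(s)\le\psi'(b)$, the formula for $M_s'$ gives
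\[
\kappa_{M_s}(-r,b)\le(1+48Lr^2)\,\kappa_\psi(-r,b)\le\kappa_\psi(-r,b)+96L^2r^2.
\]
Lemma~\ref{lem:radau}(ii) applied to $M_s$ proves~\eqref{eq:psi2}. Finally $\Phi''(s)\ge\kappa_\Phi(-r,b)-3\rho r$, and so $\varphi''(s)\ge-\alpha-3\rho r-96\chi L^2r^2\ge-\alpha-\eps/r$.
\end{proof}

\begin{lemma}\label{lem:probe}
If \textup{\textsc{Probe}}$(\x,\z)$ restarts from $\x'$, then $F(\x')\le F(\x)-\frac32\eps r$. If it passes and $\norm{\z-\x}\le r$, then
\begin{equation}\label{eq:cert}
F(\x)\ge F(\z)+\ip{\nabla F(\z),\x-\z}-\frac\mu2\norm{\x-\z}^2.
\end{equation}
\end{lemma}

\begin{proof}
The case $\z=\x$ is trivial. Otherwise, let $\varphi(s)=F(\x+s\bu)$, and define
\[
k_h=\max\{\kappa_\varphi(0,h),-2L\}\le L,\qquad\bar b_h=\sign(h)\varphi'(0)+\tfrac34|h|k_h .
\]
Thus $\bar b_h$ is the value of $b_h$ computed from exact slopes. The identity
\[
b_h=\max\Big\{\sign(h)\frac{a_0+3a_h}4,\ \sign(h)\,a_0-\frac32L|h|\Big\}
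\]
shows that $|b_h-\bar b_h|\le\delta\le\eps$. Lemma~\ref{lem:line}(i) says that $\varphi(\frac32h)-\varphi(0)\le\frac32|h|(\bar b_h+\eps)$. If $b_h<-3\eps$, the right side is at most $-\frac32\eps r$.

If the probe passes, all three $\bar b_h$ are at least $-4\eps$. Adding $\bar b_{-r}$ to $\bar b_r$ or to $\bar b_{3r}$ cancels $\varphi'(0)$, so
\[
\min\{k_{-r}+k_r,\ k_{-r}+3k_{3r}\}\ge-\frac{32\eps}{3r}\ge-\frac{2L}3 .
\]
Together with $k_h\le L$, this forces $k_h\ge-5L/3$ for all three $h$. Hence $k_h=\kappa_\varphi(0,h)$, and both
\[
\kappa_\varphi(-r,r)=\frac{k_{-r}+k_r}2\qquad\text{and}\qquad\kappa_\varphi(-r,3r)=\frac{k_{-r}+3k_{3r}}4
\]
are at least $-16\eps/(3r)\ge-L$. By Lemma~\ref{lem:line}(ii), $\varphi''\ge-\mu$ on $[0,r]$, which implies~\eqref{eq:cert}.
\end{proof}

Suppose that~\eqref{eq:cert} holds for a pair $(\bar\x,\z_t)$. Combining it with~\eqref{eq:upper} for the pair $(\x_{t-1},\z_t)$ gives
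\begin{equation}\label{eq:basic}
F(\x_{t-1})-F(\bar\x)\le\ip{\nabla F(\z_t),\x_{t-1}-\bar\x}+\frac L2\norm{\eta\G_t}^2+\frac\mu2\norm{\z_t-\bar\x}^2 .
\end{equation}

\subsection{Decrease of the objective within an epoch}\label{sec:energy}

\begin{lemma}\label{lem:energy}
Every iterate $\x_s$, $2\le s\le K$, that is computed in an epoch satisfies
\[
F(\x_s)\le F(\x_K)-\frac{\mathcal E_s}\eta+\frac{\eps r}2 .
\]
\end{lemma}

\begin{proof}
Let $s<t\le K$. Step $t$ was carried out, so $\mathcal E_t\le B^2$ and the probe on line~4 passed. As $\norm{\z_t-\x_t}\le\norm{\bv_{t+1}}\le\sqrt KB\le r$, inequality~\eqref{eq:basic} holds with $\bar\x=\x_t$. Using $L\le1/\eta$ and~\eqref{eq:rec},
\begin{align*}
F(\x_{t-1})-F(\x_t)&\le-\ip{\G_t,\bv_t}+\frac1{2\eta}\norm{\eta\G_t}^2+\frac{\mu\beta_t^2}2\norm{\bv_{t+1}}^2+\delta\norm{\bv_t}\\
&=\frac1{2\eta}\Big((1+\eta\mu)\beta_t^2\norm{\bv_{t+1}}^2-\norm{\bv_t}^2\Big)+\delta\norm{\bv_t}.
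\end{align*}
By~\eqref{eq:K}, $\eta\mu\le7/K^2\le4/K$, and hence $(1+\eta\mu)\beta_t^2\le\beta_t=1-4/(t+1)$. Sum over $t=s+1,\dots,K$. The total coefficient of $\norm{\bv_t}^2/(2\eta)$ is $-1$ for $t=s+1$ and at most $-4/t$ otherwise, so it is always at most $-3/t$. To conclude, use
\[
\delta\norm{\bv_t}\le\frac{\norm{\bv_t}^2}{2\eta t}+\frac{\eta t\delta^2}2,\qquad\sum_{t=3}^K\frac{\eta t\delta^2}2\le\frac{\eta K^2\eps^2}2\le\frac{\eps r}2. \qedhere
\]
\end{proof}

\subsection{When the epoch runs to its end}\label{sec:grad}

\begin{lemma}\label{lem:grad}
If an epoch reaches line~9 and $F(\x_K)-F(\x_2)\le\eps r/2$, then $\norm{\G_3}\le\zeta$.
\end{lemma}

\begin{proof}
Sums over $t$ run from $3$ to $K$. All probes have passed, and $\mathcal E_2\le B^2$. By~\eqref{eq:rec},
\begin{equation}\label{eq:dist}
\norm{\z_t-\x_2}\le\sum_{s=3}^{t+1}\norm{\bv_s}.
\end{equation}
The right side is at most $K\sqrt{\mathcal E_2}\le r$ by Cauchy--Schwarz. So~\eqref{eq:basic} holds both with $\bar\x=\x_t$ and with $\bar\x=\x_2$.

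\textbf{(i) A weighted sum.} Define
\[
c_t=\frac{t(t+1)}2,\qquad\q_t=\frac{\x_t-\x_2}{c_t},\qquad\w_t=\q_t-\q_{t-1},\qquad\mathcal D=\sum_t(t+2)\norm{\w_t}^2 .
\]
Give~\eqref{eq:basic} the weight $1/c_t$ for $\bar\x=\x_t$, and the weight $\omega_t=\frac1{c_{t-1}}-\frac1{c_t}=\frac4{(t-1)t(t+1)}$ for $\bar\x=\x_2$. The left sides add up to
\[
\frac{F(\x_{t-1})-F(\x_2)}{c_{t-1}}-\frac{F(\x_t)-F(\x_2)}{c_t},
\]
and the vectors paired with $\nabla F(\z_t)$ add up to $-\w_t$. Summing over $t$ and multiplying by $\eta=1/(16L)$, we obtain
\begin{equation}\label{eq:sum}
-\frac{\eta\,(F(\x_K)-F(\x_2))}{c_K}\le\mathcal Q+\eta\delta\sum_t\norm{\w_t}+\frac{\eta\mu}2\mathcal R,
\end{equation}
where
\[
\mathcal Q=\sum_t\Big(-\ip{\eta\G_t,\w_t}+\frac{\norm{\eta\G_t}^2}{32c_{t-1}}\Big),\qquad
\mathcal R=\sum_t\Big(\frac{\norm{\z_t-\x_t}^2}{c_t}+\omega_t\norm{\z_t-\x_2}^2\Big).
\]

\textbf{(ii) Bounding $\mathcal Q$.} We have $\bv_t=t\q_t+c_{t-1}\w_t$ and $\bv_{t+1}=(t+1)\q_t+c_{t+1}\w_{t+1}$. Since $\beta_tc_{t+1}=c_{t-1}-3\ge0$, equation~\eqref{eq:rec} becomes
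\[
\eta\G_t=3\q_t+\bu_t,\qquad\bu_t:=c_{t-1}\w_t-(c_{t-1}-3)\w_{t+1}.
\]
Young's inequality gives $\norm{\eta\G_t}^2\le16\norm{\bu_t}^2+\frac{48}5\norm{\q_t}^2$. Completing the square gives
\[
-\ip{\bu_t,\w_t}+\frac{\norm{\bu_t}^2}{2c_{t-1}}=\frac{\norm{\bu_t-c_{t-1}\w_t}^2}{2c_{t-1}}-\frac{c_{t-1}}2\norm{\w_t}^2\le\frac{c_{t-1}}2\big(\norm{\w_{t+1}}^2-\norm{\w_t}^2\big).
\]
Therefore
\[
\mathcal Q\le-3\sum_t\ip{\q_t,\w_t}+\sum_t\frac{c_{t-1}}2\big(\norm{\w_{t+1}}^2-\norm{\w_t}^2\big)+\frac35\sum_t\frac{\norm{\q_t}^2}{t(t-1)} .
\]
As $\q_2=0$, the first term equals $-\frac32\norm{\q_K}^2-\frac32\sum_t\norm{\w_t}^2$. From $\bv_{K+1}=0$ we get $\w_{K+1}=-2\q_K/(K+2)$. Summation by parts then bounds the second term by $\norm{\q_K}^2-\frac12\sum_t(t-1)\norm{\w_t}^2$. So the first two terms total at most $-\mathcal D/2$. For the third, Cauchy--Schwarz gives $\norm{\q_t}^2\le\mathcal D\sum_{s=3}^t\frac1{s+2}$, and thus
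\[
\sum_t\frac{\norm{\q_t}^2}{t(t-1)}\le\mathcal D\sum_{s\ge3}\frac1{(s+2)(s-1)}=\frac{13}{36}\mathcal D .
\]
Altogether $\mathcal Q\le(-\frac12+\frac{13}{60})\mathcal D\le-\mathcal D/4$.

\textbf{(iii) Bounding the error terms.} The first part of $\mathcal R$ is at most $\sum_t\frac{2\norm{\bv_{t+1}}^2}{t(t+1)}\le\frac23\mathcal E_2$. The sum in~\eqref{eq:dist} has $t-1$ terms, so the second part is at most
\[
\sum_t\frac4{t(t+1)}\sum_{s=3}^{t+1}\norm{\bv_s}^2\le\sum_{s=3}^K\frac{4\norm{\bv_s}^2}{\max\{s-1,3\}}\le\frac{16}3\mathcal E_2 .
\]
Hence $\mathcal R\le6B^2$, and~\eqref{eq:K} gives $\frac{\eta\mu}2\mathcal R\le21\eta\eps r/K^2\le24\eta^2\eps^2$. Also,
\[
\eta\delta\sum_t\norm{\w_t}\le\eta\delta\sqrt{\mathcal D\log K}\le\frac{\mathcal D}8+2\eta^2\delta^2\log K .
\]

\textbf{(iv) Conclusion.} By hypothesis and~\eqref{eq:K}, the left side of~\eqref{eq:sum} is at least $-\eta\eps r/K^2\ge-2\eta^2\eps^2$. Therefore $\mathcal D/8\le\eta^2(26\eps^2+2\delta^2\log K)$. Since $\beta_3=0$, we have $\eta\G_3=\bv_3=6\w_3$, while $5\norm{\w_3}^2\le\mathcal D$. It follows that
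\[
\norm{\G_3}^2\le\frac{288}5\big(26\eps^2+2\delta^2\log K\big)\le(39\eps)^2+(11\delta)^2\log K\le\zeta^2. \qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:eps}}

\begin{proof}[Proof of Theorem~\ref{thm:eps}]
We check that every restart point has objective value at most $F(\x_K)-\eps r/2$.
\begin{itemize}
\item For a restart inside a probe, Lemmas~\ref{lem:probe} and~\ref{lem:energy} give a decrease of at least $\frac32\eps r-\frac12\eps r$.
\item For a restart on line~6, Lemma~\ref{lem:energy} gives a decrease of at least $B^2/\eta-\eps r/2$, and $B^2/\eta\ge\eps r$ by~\eqref{eq:K}.
\item For a restart on line~9, the claim is the contrapositive of Lemma~\ref{lem:grad}.
\end{itemize}
So there are at most $1+2\Delta/(\eps r)$ epochs. An epoch uses at most $5(K-2)$ evaluations in its main loop. It uses at most $1+3(K-2)$ on line~8, where $\G(\x_2)$ is shared. The total per epoch is below $8K$. At termination, $\norm{\nabla F(\hat\z)}\le\norm{\G(\hat\z)}+\delta\le\zeta+\delta$.
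\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The choice of $r$ gives $7\rho r^2+103\chi L^2r^3\le(\frac7{16}+\frac{103}{216})\eps\le\eps$, so~\eqref{eq:cond} holds. The third entry in the definition of $r$ gives $8K\le32\sqrt{Lr/\eps}\le n/2$. Furthermore,
\begin{equation}\label{eq:count}
\frac{16K\Delta}{\eps r}\le\frac{64\Delta\sqrt L}{\eps^{3/2}\sqrt r}
=\max\Big\{\frac{128\Delta L^{1/2}\rho^{1/4}}{\eps^{7/4}},\ \frac{64\sqrt6\,\chi\Delta L^{5/6}}{\eps^{5/3}},\ \frac{4096\Delta L}{n\eps^2}\Big\}\le\frac n2,
\end{equation}
because $24^{7/4}\ge256$, $32^{5/3}\ge128\sqrt6$ and $91^2\ge8192$. Theorem~\ref{thm:eps} now gives the result, since $K\le n$ and $\delta\le\eps$.
\end{proof}

\begin{remark}\label{rem:side}
The last inequality in~\eqref{eq:count} does not use $\eps\le Lr/16$. If $r<16\eps/L$, it implies $32L\Delta/\eps^2\le n$, so the bound in Proposition~\ref{prop:red} is at most $4\eps$.
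\end{remark}

\section{Convergence Analysis of PRISP-Prox}\label{app:prox}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
Change variables to $\tilde\x=\Pm^{1/2}\x$. By~\eqref{eq:T}, PRISP-Prox is then PRISP-GM applied to $\tilde F(\tilde\x)=F(\x)$ with the oracle $\Pm^{-1/2}\G(\x)$. The function $\psi$ remains log-Laplace, and the smooth part of $\tilde F$ has Hessian
\[
\Pm^{-1/2}\big(\lambda\A^\top\A+\nabla^2\Phi_g(\x)\big)\Pm^{-1/2}.
\]
The middle factor lies between $-L\Pm$ and $L\Pm$, so this Hessian has norm at most $L$. Since $\Pm\succeq\bm I$, it is $\rho$-Lipschitz in $\tilde\x$, and the oracle error is at most $\delta$. Theorem~\ref{thm:main} therefore gives the evaluation count and the bound on $\norm{\nabla F(\hat\z)}_{\Pm^{-1}}$. The stopping test gives
\[
L\norm{\hat\z-\T(\hat\z)}=\norm{\Pm^{-1}\G(\hat\z)}\le\norm{\G(\hat\z)}_{\Pm^{-1}}\le\zeta .
\]
Finally let $\psi=0$ and $\x=\T(\hat\z)$. Optimality in the proximal step reads $\nabla f(\x)=L(\hat\z-\x)+\Ssf(\hat\z)$. As $\nabla g$ is $L$-Lipschitz, $\norm{\nabla F(\x)}\le2L\norm{\hat\z-\x}+\delta\le2\zeta+\delta$.
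\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

Dilating $p$ and $\sigma$ by a common factor preserves the objective gap and divides gradients by that factor. We may therefore take $\sigma^2=1/5$.

\subsection{A chain built from log-Laplace terms}

Fix integers $m\ge16$ and $J\ge2$, and set $N=mJ$ and $\tau=4/m\le1/4$. Define
\[
U(s)=\frac{s^2}2\sech^2\tau-s\tanh\tau-\log\cosh(s-\tau)+\log\cosh\tau .
\]
Then $U(0)=U'(0)=U''(0)=0$ and $U''(s)=\tanh^2(s-\tau)-\tanh^2\tau$.

\begin{lemma}\label{lem:U}
We have $U'(s)\le-\frac\tau3\min\{s^2,\tau^2\}$ for $s\le\tau$, and $U\ge-8\tau^4$ on $\R$.
\end{lemma}

\begin{proof}
For $y\in[0,\frac12]$, $\tanh y\ge\frac{11}{12}y$ and $\sech^2y\ge\frac34$. Hence $U'''(s)=2\tanh(s-\tau)\sech^2(s-\tau)\le s-\tau$ for $|s|\le\tau$. Integrating twice from $0$ gives $U'(s)\le-\tau s^2/2+s^3/6\le-\tau s^2/3$ on that interval. For $s\le-\tau$, use that $U'$ is increasing on $(-\infty,0]$.

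Next, $U''\ge-\tau^2$ everywhere and $U''\ge0$ outside $(0,2\tau)$. So $U\ge0$ on $(-\infty,0]$ and $U'\ge-2\tau^3$ on $[0,\infty)$. On $[3\tau,\infty)$ we have $U''\ge(\frac{11}6\tau)^2-\tau^2\ge2\tau^2$, so $U'\ge0$ on $[4\tau,\infty)$. Thus $U\ge-2\tau^3\cdot4\tau$.
\end{proof}

For $\x\in\R^N$, put $\tilde x_0=\tau/\sqrt m$. For $1\le i\le N$, put $\tilde x_i=x_i/\sqrt m$ if $m$ divides $i$, and $\tilde x_i=x_i$ otherwise. Let
\[
H(\x)=\frac12\sum_{i=1}^N(\tilde x_i-\tilde x_{i-1})^2+\sum_{j=1}^JU(x_{jm}).
\]

\begin{lemma}\label{lem:H}
The function $H$ has the following properties.
\begin{enumerate}
\item[(i)] $\frac52\norm{\cdot}^2-H$ is log-Laplace, and $e^{-H}$ is integrable.
\item[(ii)] $H(0)-\inf H\le8/m^3+2048J/m^4$.
\item[(iii)] If $k\ge1$ and $x_i=0$ for all $i\ge k$, then $\partial_iH(\x)=0$ for all $i>k$.
\item[(iv)] If $x_{(J-1)m}=x_{Jm}=0$, then $\norm{\nabla H(\x)}>1/(2m^3)$.
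\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first sum in $H$ is a quadratic whose Hessian is positive definite and at most $4\bm I$. Since $\sech^2\tau\le1$, the function $\frac52\norm{\x}^2-H(\x)$ is a convex quadratic plus $\sum_j\log\cosh(x_{jm}-\tau)$. Each of these terms is log-Laplace. Integrability follows from positive definiteness and the lower bound on $U$.

(ii) We have $H(0)=\tau^2/(2m)$ and $H\ge-8J\tau^4$.

(iii) Only neighboring coordinates are coupled, and $U'(0)=0$.

(iv) Put $\xi_0=1$, $\xi_j=x_{jm}/\tau$ and $\Psi(\xi)=m^2U'(\tau\xi)/\tau$. Lemma~\ref{lem:U} gives $\Psi(\xi)\le-4\min\{\xi^2,1\}$ for $\xi\le1$. For $1\le j\le J-1$, consider the vector $\bm h$ with $h_{jm}=\sqrt m$ and $h_i=\max\{1-|i-jm|/m,0\}$ for $i\ne jm$. It satisfies $\norm{\bm h}^2\le m+2m/3\le2m$. The derivative of the quadratic along $\bm h$ telescopes, and
\[
\ip{\nabla H(\x),\bm h}=\tau m^{-3/2}\big(2\xi_j-\xi_{j-1}-\xi_{j+1}+\Psi(\xi_j)\big).
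\]
Suppose that $\norm{\nabla H(\x)}\le1/(2m^3)$. Then
\[
\big|2\xi_j-\xi_{j-1}-\xi_{j+1}+\Psi(\xi_j)\big|\le\tfrac14\qquad(1\le j\le J-1).
\]
If $\min_j\xi_j$ is negative, it is attained at an index $1\le j\le J-1$. There $2\xi_j-\xi_{j-1}-\xi_{j+1}\le0$, so $\Psi(\xi_j)\ge-\frac14$. It follows that all $\xi_j\ge-\frac14$. Now, whenever $1\le j\le J-1$ and $\xi_j\le1$,
\[
\xi_{j-1}\le2\xi_j-\xi_{j+1}+\Psi(\xi_j)+\tfrac14\le2\xi_j-4\xi_j^2+\tfrac12\le\tfrac34 .
\]
Descending from $\xi_{J-1}=0$ gives $\xi_0\le\frac34$, which contradicts $\xi_0=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Parameters.} Take $m=\lceil(8200n/\Delta)^{1/5}\rceil$ and $J=\lceil(n+1)/m\rceil+1$. For $n$ large in terms of $\Delta$, we have $m\ge16$ and $m^2\le n$. Then $N=mJ\le4n$, and Lemma~\ref{lem:H}(ii) gives $H(0)-\inf H\le8200n/m^5\le\Delta$.

\textbf{The prior.} For $\E\in\R^{d\times N}$ with orthonormal columns $\bm e_1,\dots,\bm e_N$, let
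\[
g_{\E}(\x)=H(\E^\top\x)+\frac52\norm{\x-\E\E^\top\x}^2+\log Z,
\]
where $Z$ makes $e^{-g_{\E}}$ a probability density. By Lemma~\ref{lem:H}(i), $Z$ is finite, and by rotation invariance it does not depend on $\E$. The same lemma shows that $\frac52\norm{\cdot}^2-g_{\E}$ is log-Laplace, with some measure $\nu$. Hence
\[
e^{-g_{\E}(\x)}=\int e^{-\frac52\norm{\x-\bm a/5}^2}\,e^{\norm{\bm a}^2/10}\,\nu(d\bm a).
\]
This is the convolution of $\mathcal N(0,\bm I/5)$ with a positive measure $p$, which has mass one by Tonelli's theorem. So $g_{\E}=-\log p_\sigma$. Moreover $g_{\E}(0)-\inf g_{\E}\le\Delta$, and
\[
\nabla g_{\E}(\x)=\E\,\nabla H(\E^\top\x)+5(\x-\E\E^\top\x),
\]
where the two terms are orthogonal.

\textbf{The adversary.} Let $\x^1,\dots,\x^n$ be the queries and $\x^{n+1}=\hat\z$ the output. When $\x^k$ is produced, choose a unit vector $\bm e_k$ orthogonal to $\x^1,\dots,\x^k$ and to $\bm e_1,\dots,\bm e_{k-1}$. After $k=n+1$, complete $\E$ with columns orthogonal to all the $\x^k$. This is possible because $d\ge N+n+1$.

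For any such completion, the coordinates $i\ge k$ of $\E^\top\x^k$ vanish. By Lemma~\ref{lem:H}(iii), $g_{\E}(\x^k)$ and $\nabla g_{\E}(\x^k)$ then depend only on $\bm e_1,\dots,\bm e_k$. So each answer can be given before the later columns are chosen, and all answers agree with the final $g_{\E}$. Since $(J-1)m\ge n+1$, Lemma~\ref{lem:H}(iv) applies to $\E^\top\hat\z$ and yields
\[
\norm{\nabla g_{\E}(\hat\z)}\ge\norm{\nabla H(\E^\top\hat\z)}>\frac1{2m^3}\ge\frac1{16}\Big(\frac{\Delta}{8200\,n}\Big)^{3/5}.
\]
This proves the theorem. \qed

\end{document}
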